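# On the Worst-Case Clipping Overshoot of Group-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO style methods rely on ratio clipping to keep repeated updates close to the sampling policy. Fontana et al. (2026) showed that AdamW momentum carries the policy past the clipping boundary, by an amount that vanishes with the learning rate. We determine how large the overshoot can be on a fixed batch of $N$ tokens that can all be clipped at once. We prove that: (i) at arbitrarily small learning rates, with or without momentum, Adam can move a token $\sqrt{\pi(N-1)}-1$ clipping widths when one would suffice; (ii) for linearized ratios and a clip with a rounded corner, the factor is at most $2\sqrt N-1$ as Adam's constant $\epsilon$ tends to zero, and we find the dependence on $\epsilon$ and the reward scale up to logarithms; and (iii) with the standard sharp corner no such bound exists, even for three tokens. The large overshoot comes from Adam's insensitivity to gradient scale, so corrections aimed at momentum cannot remove it.

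## 1 Introduction

Group Relative Policy Optimization (GRPO; Shao et al., 2024) and its variants often take $\mu>1$ optimizer steps on each sampled batch. Following PPO (Schulman et al., 2017), they switch off a token's gradient once its importance ratio has moved far enough in the rewarded direction.

Fontana et al. (2026) identify two properties of AdamW in this setting. Their Proposition 2 says that, without regularization and with negligible $\epsilon$, the updates ignore the reward scale. Their Proposition 3 says that momentum keeps moving the parameters after clipping has removed the gradient. They leave momentum-aware clipping for future work. The residual steps in their calculation decay at rate $\beta_1/\sqrt{\beta_2}$, so for $(\beta_1,\beta_2)=(0.9,0.95)$ they add up to about twelve ordinary steps. One might therefore expect a smaller learning rate, or less momentum, to restore the trust region.

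We show that this expectation fails, and that the reason is the first property. Adam ignores scale in each coordinate separately. A coordinate with a nearly cancelled gradient thus moves at full speed while other tokens are being clipped, and the resulting errors compound. We establish three results: (i) we construct batches with overshoot factor $\sqrt{\pi(N-1)}-1$, and extend the construction to softmax policies and to a class of momentum corrections; (ii) we prove an upper bound for a rounded clip whose leading constant is within $2/\sqrt\pi\approx1.13$ of this; (iii) we show that the sharp corner of the standard clip allows linear divergence at every small learning rate.

## 2 Related Work

It is known that PPO clipping does not enforce a bound on the ratio (Wang et al., 2019; Engstrom et al., 2020). The clipped objective has distant maximizers, and the optimizer decides where training ends. Fontana et al. (2026), the closest work to ours, quantify the contribution of momentum. We compare the optimizer's path with a nearby maximizer, and we are not aware of earlier matching bounds for this comparison. On the empirical side, Mukherjee et al. (2026) report that SGD is competitive with AdamW for reinforcement learning of language models.

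Counterexamples for Adam begin with Reddi et al. (2018) and have been extended by Wang and Klabjan (2022), Zhang et al. (2022), and Heilman and Mohanty (2026). These use losses that change between steps. Toint (2023) gives a deterministic nonconvex example, and Karimireddy et al. (2019) show that sign descent can stall on a nonsmooth convex function. Our Proposition 7 borrows the idea of Reddi et al. that Adam discounts occasional large gradients. Here the clip generates those gradients from one fixed convex loss. Our other lower bounds use a different mechanism and also hold for smooth losses.

Several tools come from earlier work. Ma et al. (2021) describe the small-step limit of Adam. Xie and Li (2024) bound its average speed, and we adapt their argument; see also Fan and Szepesvári (2026). Coupling each coordinate to the next is a standard device in lower bounds (Nesterov, 2004).

## 3 Fixed-Batch Formulation

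Fix a batch with $N$ trainable tokens, and let $\theta\in\mathbb R^D$ be the displacement from the sampling parameters. Token $j$ has advantage $A_j$, *feature* $x_j=\operatorname{sign}(A_j)\nabla\log\pi_{\rm old}(j)$ and *margin* $z_j=\langle x_j,\theta\rangle$. Its linearized importance ratio is $1+\operatorname{sign}(A_j)z_j$. We use this ratio unless a softmax policy is specified.

With clipping width $c$, the token's surrogate term is $A_j+|A_j|\min(z_j,c)$. We give every token the same total weight $\phi/N$, where $\phi$ is proportional to the reward scale. Up to a constant, the surrogate is then $-\frac\phi N F$, with

$$
F(\theta)=\sum_{j}h(z_j),\qquad h(z)=(c-z)_+ .
$$

We call this the *sharp clip*, denote it by $\tau=0$, and set $h'(c)=0$. For $0<\tau<c$, the *rounded clip* uses instead

$$
h(z)=\int_z^\infty\min\{1,(c-y)_+/\tau\}\,dy .
$$

In both cases a token has its full gradient below margin $c-\tau$ and no gradient from margin $c$ on.

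A batch is *clippable* if some $\theta^*$ has $z_j(\theta^*)\ge c$ for every $j$. Such a point maximizes the surrogate. We write $R=\|\theta^*\|_\infty$ and $R_2=\|\theta^*\|_2$.

Starting from $\theta^0=0$ and zero moments, Adam (Kingma and Ba, 2015) computes

$$
g^t=-\tfrac\phi N\nabla F(\theta^{t-1}),\qquad
u^t=\frac{\hat m^t}{\sqrt{\hat v^t}+\epsilon},\qquad
\theta^t=\theta^{t-1}+\xi u^t .
$$

Here $\hat m^t$ and $\hat v^t$ are the bias-corrected averages of $g$ and $g^2$. We assume throughout that $0\le\beta_1\le\beta_2<1$ and $\epsilon>0$. As in the overshoot calculation of Fontana et al., we omit regularization and weight decay.

## 4 Overshoot at Vanishing Learning Rates

We first record what momentum does on its own. The following standard estimate is proved in Appendix A.

> **Proposition 1.** On any clippable batch and for any budget $S>0$, gradient ascent with momentum $\beta\in[0,1)$ satisfies
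> $$\limsup_{\xi\to0}\ \max_{t\le S/\xi}\|\theta^t-\theta^*\|_2\le R_2 .$$

For this optimizer, clipping therefore provides a trust region of radius $2R_2$, whatever the number of tokens. Adam behaves differently.

> **Proposition 2.** Let $N\ge2$ and $0\le\tau<c$. There are a clippable batch of $N$ tokens with $R=c$ and a number $\epsilon_0>0$ with the following property. For all $\beta_1\le\beta_2$, all $\epsilon\le\epsilon_0\phi$, all sufficiently small $\xi$ and all $\mu\ge2c\sqrt N/\xi$, a token whose feature is a coordinate unit vector has margin
> $$z_0(\theta^\mu)\ge(c-\tau)\big(\sqrt{\pi(N-1)}-1\big).$$

The construction, given in Appendix B, is a queue. Token $k$ pulls coordinate $k$ up and pushes coordinate $k+1$ down. On every coordinate that is still waiting, the push slightly exceeds the pull. Gradient ascent would barely move such a coordinate, but Adam moves it at full speed in the wrong direction. Each token must then undo the error that accumulated while it waited, which lengthens the wait of the next one. The delays multiply to the Wallis product $\prod_{j<N}\frac{2j}{2j-1}$. Meanwhile a faint gradient drives token $0$ steadily into the clipped region.

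For example, with $N=10^4$, $\phi=1$ and the default $\epsilon=10^{-8}$, the construction moves a token more than 150 clipping widths.

**Small Features.** The batch above has dimension $N$ and features of size up to order $N$. Both can be made polylogarithmic.

> **Proposition 3.** Let $\ell\ge3$ be an integer, $N=\ell2^\ell+1$ and $0\le\tau<c$. There is a batch of $N$ tokens in dimension $\ell^2+2$, with $\|x_j\|_1\le4\ell$, that is clipped by $\theta^*=(c,\dots,c)$. Whenever $\epsilon\le\phi/(8\ell^3N)$, the conclusion of Proposition 2 holds on this batch with
> $$z_0(\theta^\mu)\ge(c-\tau)\big(2^{\ell/2-1}-1\big).$$

On this batch, Proposition 1 keeps every margin within $O(\log^2N)$ clipping widths under momentum alone. With the sharp clip, Adam reaches $\Omega(\sqrt{N/\log N})$ widths even when $\beta_1=0$.

**Softmax Policies.** The lower bound does not depend on linearizing the ratio (Appendix C).

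> **Proposition 4.** For every $N\ge2$ and every upper clipping parameter $\varepsilon_{\rm up}>0$, there are a log-linear softmax policy and a GRPO batch of $N$ prompts, with binary rewards and equal lengths, with the following property. If $\epsilon$ and then $\xi$ are sufficiently small, one importance ratio is at least
> $$(1+\varepsilon_{\rm up})^{\sqrt{\pi(N-1)}-1}$$
> after every sufficiently large number of Adam steps. The surrogate has a maximizer at which this ratio equals $1+\varepsilon_{\rm up}$.

**Momentum-aware Clipping.** The queue uses only two properties of the optimizer. Call an update rule $\theta^t=\theta^{t-1}+\xi u^t$ *$K$-normalized*, with $K\ge1$ and $\epsilon\ge0$, if for each batch there is a constant $C$, independent of $\xi$, such that the following hold in every coordinate.

- **(N1)** If $g^1,\dots,g^n$ all have one strict sign, then none of $u^1,\dots,u^n$ has the opposite sign, and
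$$\sum_{t\le n}\Big|u^t-\frac{g^t}{|g^t|+\epsilon}\Big|\le C\Big(1+\sum_{t=2}^n|g^t-g^{t-1}|\Big).$$
- **(N2)** Over any $n$ consecutive steps, $\sum|u^t|\le Kn+C$.

The rule may otherwise use any information, including the ratios.

Adam is $1$-normalized (Lemma 1). So are sign descent and Lion (Chen et al., 2023), with $\epsilon=0$. So is any rule that multiplies Adam's step by coordinatewise factors in $[0,1]$, provided it leaves a coordinate alone while its gradient has kept one strict sign. This includes stopping a coordinate when its gradient vanishes, and the unrescaled cautious mask of Liang et al. (2024).

> **Proposition 5.** Let $N\ge2$, $K\ge1$ and $0\le\tau<c$. There is a clippable batch with $R=c$ on which every $K$-normalized rule, for sufficiently small $\epsilon/\phi$ and $\xi$, reaches
> $$z_0\ge(c-\tau)\big(N^{1/(K+1)}-1\big).$$
> For $K=1$ it reaches the bound of Proposition 2.

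Hence no correction in this class gives a trust region whose radius, relative to $R$, is independent of $N$.

## 5 Effects of the Clipping Corner

We now ask whether the queue is the worst case. The answer depends on the corner of the clip.

**Rounded Corner.** Define the small-step excursion of Adam by

$$
\Delta=\sup_{S>0}\ \lim_{\xi\to0}\ \max_{t\le S/\xi}\|\theta^t\|_\infty .
$$

> **Proposition 6.** For every $0<\tau<c$ and every clippable batch, in any dimension, the limit above exists and:
>
> (a) $\displaystyle\limsup_{\epsilon\to0}\Delta\le(2\sqrt N-1)R$;
>
> (b) $\Delta\le R+\sqrt{R_2^2+2cR\,\phi/\epsilon}$;
>
> (c) $\Delta\le4\sqrt N\,R_2$ for every $\epsilon$.

The proof in Appendix D rests on one monotone quantity, which combines the distance to $\theta^*$ with the loss multiplied by the elapsed time. Together with Proposition 2, part (a) places the worst value of $\Delta/R$, as $\epsilon\to0$, between

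$$
(1-\tau/c)\big(\sqrt{\pi(N-1)}-1\big)\qquad\text{and}\qquad2\sqrt N-1 .
$$

**Reward Scaling.** The other two parts locate the point at which scale invariance ends. Let $Q=\min(N,\phi/\epsilon)$ be large and $0<\tau\le c/2$. Consider clippable batches with at most $N$ tokens and $R_2\ge c$; the latter holds as soon as one feature has Euclidean norm at most one. Then

$$
\Omega\Big(\frac{\sqrt Q}{\log^3Q}\Big)\ \le\ \sup\frac{\Delta}{R_2}\ \le\ 4\sqrt Q .
$$

The upper bound combines (b) and (c). The lower bound is Proposition 3 with the largest $\ell$ such that $16\ell^42^\ell\le Q$. Up to logarithms, the worst-case overshoot grows as the square root of the reward scale until $\phi/\epsilon$ reaches the number of tokens.

**Sharp Corner.** The bounds of Proposition 6 do not depend on $\tau$, yet they all fail at $\tau=0$.

> **Proposition 7.** Fix $\beta_1\le\beta_2$, $\epsilon$ and $\phi$. There are three linearly independent features in $\mathbb R^3$ and a number $\kappa_0>0$ with the following property. For the sharp clip of any width $c$ and every $0<\xi<c\phi\sqrt{1-\beta_2}/(3\epsilon)$,
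> $$z_3(\theta^t)\ge\kappa_0\xi t\quad\text{for all }t,\qquad z_2(\theta^t)\to-\infty .$$
> For the two-answer softmax policy with the same features, which has ratios $1\pm\tanh z_j$ and clipping width $\tanh c$, some ratio leaves $[1-2^{-1/2},\,1+2^{-1/2}]$, however small $c$ is.

By linear independence, some $\theta^*$ puts all three tokens exactly on the clipping boundary. Under Adam, token 1 instead crosses that boundary again and again. Its bursts of gradient are normalized in one coordinate and act almost linearly in another, where they are of size $\epsilon$. The mismatch produces a drift that no reduction of $\xi$ removes. The proof is in Appendix E.

## 6 Conclusion

The momentum overshoot of Fontana et al. is of order $\xi$. Coordinatewise normalization causes a second overshoot that survives as $\xi\to0$. For linearized ratios and negligible $\epsilon$, its worst case is $\Theta(\sqrt N)$ times the necessary displacement with a rounded clip. With the sharp clip it is unbounded. A guarantee that is uniform in the batch must therefore leave the class of normalized rules with negligible $\epsilon$, for example by constraining the ratios directly or by combining a rounded clip with a larger $\epsilon/\phi$.

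## Limitations

These are worst-case results for full-batch updates without KL regularization or weight decay. The queue uses on the order of $c\sqrt N/\xi$ inner steps, and we make no claim about typical batches or small $\mu$. The upper bounds concern linearized ratios and clippable batches. The constant between $\sqrt\pi$ and $2$ and the logarithmic factors in $Q$ remain open. Proposition 4 may require a very small $\epsilon$. In Proposition 7 the features depend on the optimizer's constants, and the drift is slow.

## A Basic Properties of the Optimizers

Throughout the appendices we write

$$
G=-\nabla F,\qquad\epsilon'=\epsilon N/\phi,\qquad\Lambda=(1-\beta_2)^{-1/2}.
$$

Running Adam on $g$ with constant $\epsilon$ is the same as running it on $G$ with constant $\epsilon'$. On a fixed batch, the gradients are bounded independently of $\xi$.

### A.1 Proof of Proposition 1

The method is $m^t=\beta m^{t-1}+(1-\beta)g^t$, $\theta^t=\theta^{t-1}+\xi m^t$, with $m^0=0$. Let $\Gamma$ bound $\|g^t\|_2$. Following Ghadimi et al. (2015), put $y^t=\theta^t+\frac{\xi\beta}{1-\beta}m^t$, so that $y^t=y^{t-1}+\xi g^t$.

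Every token contributing to $g^t$ has $z_j(\theta^{t-1})<c\le z_j(\theta^*)$. Hence $\langle g^t,\theta^{t-1}-\theta^*\rangle\le0$, and

$$
\|y^t-\theta^*\|_2^2\le\|y^{t-1}-\theta^*\|_2^2+\xi^2\Gamma^2\frac{1+\beta}{1-\beta}.
$$

Sum over at most $S/\xi$ steps and use $\|y^t-\theta^t\|_2=O(\xi)$. ∎

### A.2 Adam is 1-normalized

**Lemma 1.** *For any scalar gradient sequence bounded by $\Gamma$, Adam satisfies $|u_t|\le\Lambda$, (N1), and (N2) with $K=1$. The inequality in (N1) holds without the sign hypothesis. The constant $C$ depends only on $\beta_1,\beta_2,\epsilon,\Gamma$.*

*Proof.* We write time as a subscript. A bias-corrected average with parameter $\beta$ gives the term of lag $k$ the weight $(1-\beta)\beta^k/(1-\beta^t)$, which lies in $[(1-\beta)\beta^k,\beta^k]$. By Jensen's inequality,

$$
\hat m_t^2\le\sum_{k<t}\beta_2^kg_{t-k}^2\le\Lambda^2\hat v_t .
$$

This gives $|u_t|\le\Lambda$.

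*Property (N1).* The sign statement is immediate. Put $E_t=\sum_{k<t}\beta_2^{k/2}|g_{t-k}-g_t|$. Then $|\hat m_t-g_t|\le E_t$, and the triangle inequality in weighted $\ell_2$ gives $\big|\sqrt{\hat v_t}-|g_t|\big|\le E_t$. Therefore

$$
\Big|u_t-\frac{g_t}{|g_t|+\epsilon}\Big|\le\frac{2E_t}\epsilon,
\qquad
\sum_{t\le n}E_t\le\Big(\sum_{k\ge1}k\beta_2^{k/2}\Big)\sum_{t=2}^n|g_t-g_{t-1}| .
$$

*Property (N2).* We adapt Xie and Li (2024). Let $w_t$ and $v_t$ be the uncorrected averages of $g^2$ with parameters $\beta_1$ and $\beta_2$, both zero for $t\le0$. Substituting $g_t^2=(v_t-\beta_2v_{t-1})/(1-\beta_2)$ into $w_t$ gives

$$
w_t=v_t+\sum_{k\ge1}\gamma_k(v_t-v_{t-k}),\qquad
\gamma_k=\frac{(1-\beta_1)(\beta_2-\beta_1)\beta_1^{k-1}}{1-\beta_2}\ge0 .
$$

Put $V_t=v_t+\epsilon^2$. We have $\hat m_t^2\le w_t/(1-\beta_1^t)\le w_t+\beta_1^t\Gamma^2$ and $\hat v_t\ge v_t$. Using $1-y\le\log(1/y)$,

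$$
u_t^2\le1+\sum_{k\ge1}\gamma_k\log\frac{V_t}{V_{t-k}}+\beta_1^t\frac{\Gamma^2}{\epsilon^2}.
$$

Over any interval of steps, the $k$-th logarithm telescopes to at most $k\log(1+\Gamma^2/\epsilon^2)$. Since $\sum k\gamma_k<\infty$, any $n$ consecutive steps have $\sum u_t^2\le n+C$. Finally, $|u_t|\le(1+u_t^2)/2$. ∎

## B The Queue Construction

### B.1 A general queue

Choose integers $a_1>\dots>a_d>a_{d+1}=0$ and a number $\delta>0$. Put

$$
n_k=a_k-a_{k+1},\qquad b_k=a_{k+1}+(d-k)\delta,\qquad\lambda_k=b_k/n_k,\qquad\nu=\delta/n_d .
$$

The coordinates are $0,\dots,d$. The batch has one token with feature $x_0=e_0$ and, for $1\le k\le d$, has $n_k$ tokens of *type* $k$, with features

$$
x_k=(1+\lambda_k)e_k-\lambda_ke_{k+1}\quad(k<d),\qquad x_d=e_d+\nu e_0 .
$$

Thus $N=a_1+1$, and $\theta^*=(c,\dots,c)$ clips every token.

Let $c'=c-\tau$ and $\sigma=\delta/(\delta+\epsilon')$. Define $T_0=0$ and

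$$
T_k=\frac{c'+(1+\lambda_k)(K+\sigma)T_{k-1}}{(1+\lambda_k)K+\lambda_k\sigma}\quad(k<d),
\qquad
T_d=\frac{c'+(K+\sigma)T_{d-1}}{K(1+\nu)} .
\tag{1}
$$

The numbers $U_k=c'+\sigma T_k$ satisfy $U_0=c'$ and

$$
\frac{U_k}{U_{k-1}}=1+\frac{\sigma}{(1+\lambda_k)K+\lambda_k\sigma}\qquad(k<d).
\tag{2}
$$

**Lemma 2.** *Suppose $\nu K\le\sigma$ and $0<T<T_d$. As $\xi\to0$, every $K$-normalized rule has $\theta_0^t\ge\sigma T-O(\xi)$ at $t=\lfloor T/\xi\rfloor$. For Adam, the same bound holds at all later steps.*

*Proof.* All $O(\xi)$ terms below are uniform in $t$. Let $t_k$ be the first $t$ at which some type $j\ge k$ has $z_j(\theta^t)\ge c'$, or $\infty$ if there is none. Put $t_0=0$. Then $t_0\le t_1\le\dots\le t_d$.

*Waiting coordinates.* In each step $t\le t_k$, all types $j\ge k$ contribute their full gradient. For $k<i\le d$, coordinate $i$ is used only by types $i-1$ and $i$, so

$$
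G_i=n_i+b_i-b_{i-1}=-\delta .
$$

By (N1),

$$
\theta_i^t=-\sigma\xi t+O(\xi)\qquad(k<i\le d,\ t\le t_k).
\tag{3}
$$

For these $t$, a type $j$ with $k<j<d$ has margin $-\sigma\xi t+O(\xi)$. If $k<d$, (N2) shows that type $d$ has margin at most $(\nu K-\sigma)\xi t+O(\xi)$. All these margins are below $c'$ for small $\xi$. So if $t_k$ is finite, it is type $k$ that reaches $c'$ at time $t_k$.

*Time to serve type $k$.* Apply (3) to coordinate $k$ up to time $t_{k-1}$, and (N2) afterwards. (For $k=1$ the first interval is empty.) This gives

$$
\theta_k^{t_k}\le-\sigma\xi t_{k-1}+K\xi(t_k-t_{k-1})+O(\xi).
$$

The estimate holds whether or not earlier types become unclipped again. For $k<d$, combining it with (3) yields

$$
c'\le\big((1+\lambda_k)K+\lambda_k\sigma\big)\xi t_k-(1+\lambda_k)(K+\sigma)\xi t_{k-1}+O(\xi).
$$

For $k=d$, the bound $\theta_0^{t}\le K\xi t+O(\xi)$ yields

$$
c'\le K(1+\nu)\xi t_d-(K+\sigma)\xi t_{d-1}+O(\xi).
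$$

Comparison with (1) gives $\xi t_k\ge T_k-O(\xi)$ by induction. In particular, $t_d\ge T/\xi$ for small $\xi$.

*Token 0.* In steps $t\le t_d$ we have $G_0=\delta+|h'(\theta_0^{t-1})|\ge\delta$. By (N1), $\theta_0^t$ is nondecreasing. So $G_0$ is nonincreasing, with total variation at most one. Applying (N1) again gives $\theta_0^t\ge\sigma\xi t-O(\xi)$.

Finally, $G_0\ge0$ at every step, so Adam never decreases $\theta_0$. ∎

### B.2 Proofs of Propositions 2 and 5

Take $d=N-1$ and $a_k=N-k$, and write $j=d-k+1$. Then $\lambda_k=(j-1)(1+\delta)$ and $\nu=\delta$. As $\delta\to0$ and $\sigma\to1$, equations (1) and (2) give

$$
U_d\longrightarrow c'\prod_{j=1}^{d}\frac{j(K+1)}{j(K+1)-1}.
$$

The product exceeds $\exp\big(\frac1{K+1}\sum_{j\le d}\frac1j\big)>N^{1/(K+1)}$. For $K=1$ it equals

$$
W_d=\prod_{j=1}^d\frac{2j}{2j-1}>\sqrt{\pi d}
$$

by Wallis's inequality.

Let $M$ be the claimed lower bound on the margin. Since these inequalities are strict, we can fix $\delta$ and then $\epsilon_0$ so that every $\epsilon\le\epsilon_0\phi$ gives

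$$
\sigma T_d>M,\qquad\sigma\ge0.9,\qquad\nu K\le\sigma .
$$

Lemma 2 with $M/\sigma<T<T_d$ proves Proposition 5. For $K=1$ we have $M/\sigma<2c\sqrt N$, so we may also take $T<2c\sqrt N$. With Lemma 1, this proves Proposition 2. ∎

For the numerical example in Section 4, take $\tau=0$ and $\delta=0.01$, so that $\sigma=100/101$. Each factor in (2) is at least $1+0.97/(2j-1)\ge(2j/(2j-1))^{0.97}$, and $U_d/U_{d-1}\ge1.97>2^{0.97}$. Since $W_d>177$, we get $\sigma T_d>(177^{0.97}-1)c>150c$.

### B.3 Proof of Proposition 3

Let the sequence $a_k$ run through the numbers $2^ri$, for $r=\ell-1,\dots,0$ and, within each $r$, for $i=2\ell,\dots,\ell+1$. End it with $a_d=\ell$. Then $a_1=\ell2^\ell$ and $d=\ell^2+1$. Take $\delta=1/(2\ell^2)$ and $K=1$.

The term after $2^ri$ is $2^r(i-1)$, so the corresponding $\lambda_k$ is at most $i-\frac12$. In particular, all features have $\ell_1$ norm at most $4\ell$.

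The assumption on $\epsilon$ says that $\epsilon'\le\delta/(4\ell)$. Hence $\sigma\ge\frac{4\ell}{4\ell+1}\ge\frac{2i}{2i+1}$ and $\nu\le\sigma$. The factor in (2) is therefore at least

$$
1+\frac\sigma{2i}\ge\frac{2i+2}{2i+1}\ge\sqrt{\frac{2i+3}{2i+1}} .
$$

These bounds telescope within each $r$. Also $T_d\ge T_{d-1}$, because $\nu\le\sigma$. Bernoulli's inequality now gives

$$
\Big(\frac{U_d}{c'}\Big)^2\ge\Big(\frac{4\ell+3}{2\ell+3}\Big)^{\ell}\ge2^\ell\Big(1-\frac{3\ell}{4\ell+6}\Big)>2^{\ell-2}.
$$

So $M=c'(2^{\ell/2-1}-1)$ satisfies $M/\sigma<\min(T_d,2c\sqrt N)$, and Lemma 2 applies as before. ∎

## C Exact Softmax Ratios

This section proves Proposition 4.

**The batch.** Each prompt has two completions of length two, one correct and one incorrect. They differ in their first token. Only the second token of the correct completion has a trainable distribution. For prompt $j$, its probability is $pe^{z_j}/(1-p+pe^{z_j})$, so its ratio is

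$$
\psi(z_j)=\frac{e^{z_j}}{1-p+pe^{z_j}} .
$$

Up to a constant, the GRPO surrogate is $\frac\phi N\sum_j\min(\psi(z_j),1+\varepsilon_{\rm up})$ for some $\phi>0$. Assume $p(1+\varepsilon_{\rm up})\le\frac12$ and define $c$ by $\psi(c)=1+\varepsilon_{\rm up}$. Then

$$
G=\sum_{j:\,z_j<c}\psi'(z_j)x_j ,
$$

and $\psi'$ is positive, increasing and Lipschitz on $(-\infty,c]$.

Put $d=N-1$ and fix $w$ with $\sqrt{\pi d}-1<w<\min(W_d-1,2\sqrt N)$. As $p\to0$, we have $\psi(cw)\to(1+\varepsilon_{\rm up})^w$. We may therefore fix a small $p$ for which it suffices to reach $\theta_0\ge cw$.

Use the features of Appendix B.2, but replace $\nu$ by a separate parameter $\eta\in(0,1)$. The point $(c,\dots,c)$ is the maximizer claimed in the proposition. We choose $\delta,\eta,\epsilon,\xi$ small, in that order. Constants in $O(\eta)$ depend only on $N,p,c$.

**Bounded margins.** Consider steps $t\le S/\xi$, where $S=2c\sqrt N$. For small $\xi$, (N2) gives

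$$
|\theta_i^t-\theta_i^{t'}|\le\xi|t-t'|+\eta .
\tag{4}
$$

So all margins lie in a fixed compact interval, on which $\psi'\ge\gamma$ for some $\gamma>0$ independent of $\eta,\epsilon,\xi$.

**Waiting coordinates.** Define $t_k$ as in Lemma 2, with $c'=c$. For $2\le i\le d$, we prove by induction on $t\le\min(t_{i-1},S/\xi)$ that

$$
\theta_i^t\le-\xi t+\eta .
\tag{5}
$$

At any time $t<t_{i-1}$ where (5) holds, (4) gives $z_{i-1}\ge-\xi t-O(\eta)$ and $z_i\le-\xi t+O(\eta)$. Both margins are below $c$, so $\psi'(z_{i-1})\ge\psi'(z_i)-O(\eta)$. Hence

$$
G_i=(b_{i-1}-\delta)\psi'(z_i)-b_{i-1}\psi'(z_{i-1})\le-\delta\gamma+O(\eta)\le-\delta\gamma/2 .
$$

Along these steps, $G_i$ is a Lipschitz function of a path of bounded length. Its total variation is thus bounded independently of $\xi$. By (N1),

$$
\theta_i^{t+1}\le-\frac{\delta\gamma}{\delta\gamma+2\epsilon'}\,\xi(t+1)+O(\xi).
$$

For small $\epsilon$ and then small $\xi$, this proves (5) at time $t+1$.

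**Conclusion.** Equations (4) and (5) give (3) with $\sigma=1$ and error $O(\eta)$. The argument of Lemma 2 then shows that $\xi t_d\ge\min(T_d,S)-O(\eta)$, where $T_d$ is given by (1) with $K=\sigma=1$ and $\nu=\eta$.

Up to time $\min(t_d,S/\xi)$,

$$
G_0=\eta\psi'(z_d)+\psi'(\theta_0)\mathbf 1\{\theta_0<c\}\ge\eta\gamma .
$$

Since $\theta_0$ never decreases, the indicator changes at most once, and $G_0$ has bounded total variation. By (N1), $\theta_0^t\ge\xi t-\eta$ on this interval when $\epsilon$ and $\xi$ are small.

As $\delta,\eta\to0$, we have $T_d\to c(W_d-1)$. So $\theta_0$ reaches $cw$ and stays at or above it. ∎

## D Upper Bounds for the Rounded Clip

This section proves Proposition 6.

### D.1 The small-step limit

For $\tau>0$, the field $G$ is bounded and Lipschitz. So is the coordinatewise field $u(\theta)=G/(|G|+\epsilon')$.

Since $\|u^t\|_\infty\le\Lambda$, the gradients have bounded total variation over $S/\xi$ steps. Lemma 1 then gives, uniformly for $t\le S/\xi$,

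$$
\theta^t=\xi\sum_{r<t}u(\theta^r)+O(\xi).
$$

By Grönwall's inequality, the iterates converge uniformly on $[0,S]$ to the solution of

$$
\dot\theta=u(\theta),\qquad\theta(0)=0 .
$$

From now on $t$ is continuous time. We have $\Delta=\sup_t\|\theta(t)\|_\infty$, $\|\theta(t)\|_\infty\le t$, and $-\dot F=\sum_i|G_i||u_i|$.

### D.2 A monotone quantity

Convexity and $F(\theta^*)=0$ give $\langle G,\theta-\theta^*\rangle\le-F$. Moreover, $\epsilon'u_i=G_i-|G_i|u_i$ and $\|\theta-\theta^*\|_\infty\le R+t$. Hence

$$
\epsilon'\langle u,\theta-\theta^*\rangle\le-F-(R+t)\dot F=-\frac{d}{dt}\big[(R+t)F\big].
$$

Integrating, with $F_0=F(0)=N(c-\tau/2)$, we obtain

$$
\frac{\epsilon'}2\|\theta(t)-\theta^*\|_2^2+(R+t)F(\theta(t))\le\frac{\epsilon'}2R_2^2+RF_0 .
\tag{6}
$$

Since $F_0/\epsilon'\le c\phi/\epsilon$, part (b) follows.

### D.3 The remaining path

Let $q(y)=\min(1,\sqrt{2y/\tau})$. We claim that $\sum_j|h'(z_j)|\ge q(F)$. This is clear if some term equals one. Otherwise

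$$
F=\frac\tau2\sum_jh'(z_j)^2\le\frac\tau2\Big(\sum_j|h'(z_j)|\Big)^2 .
$$

It follows that $\langle G,\theta^*\rangle\ge c\,q(F)$, so

$$
\|G\|_1\ge\frac cR\,q(F),\qquad\|G\|_2\ge\frac c{R_2}\,q(F).
\tag{7}
$$

Put $H(y)=\int_0^ydy'/q(y')$. Direct integration gives $H(y)\le y+\tau/2$, and $H(y)\to0$ as $y\to0$. We also have

$$
-\dot F\ge\frac{\|G\|_2^2}{\|G\|_\infty+\epsilon'}\ge\|G\|_2\|u\|_\infty .
$$

The path stops if $F$ reaches zero. Combining the last inequality with (7) therefore gives

$$
\int_t^\infty\|u\|_\infty\le\frac{R_2}c\,H\big(F(\theta(t))\big).
\tag{8}
$$

**Part (c).** If $\epsilon'R_2^2>2NcR$, part (b) gives $\Delta\le R+\sqrt2R_2$. Otherwise (6) gives $F(\theta(t))\le2NcR/(R+t)$, and (8) yields

$$
\Delta\le t+\frac{2NRR_2}{R+t}+\frac{R_2}2 .
$$

At $t=\sqrt{2N}R_2$, this is at most $4\sqrt NR_2$.

**Part (a).** Fix $\eta>0$ and let $\epsilon\to0$. At time $t_*=(\sqrt N-1)R$, (6) gives $F\le\sqrt N(c-\tau/2)+o(1)$. Hence $H(F)\le c\sqrt N+o(1)$ at that time.

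While $F\ge\eta$, (7) gives

$$
-\dot F\ge\|G\|_1-D\epsilon'\ge(1-o(1))\frac cR\,q(F).
$$

So $F\le\eta$ by time $t_*+R\sqrt N+o(1)$. By (8),

$$
\Delta\le(2\sqrt N-1)R+o(1)+\frac{R_2}cH(\eta).
$$

Letting $\eta\to0$ completes the proof. ∎

## E Divergence at the Sharp Corner

This section proves Proposition 7.

**The batch.** For $B\ge1$, let $n$ be the least positive integer with $\beta_2^nB^2\le\frac14$. Put

$$
\rho=\frac1{48\Lambda n},\qquad\kappa=\frac{(1-\beta_1)\rho}{24}.
$$

Since $n=O(\log B)$ as $B\to\infty$, we can fix $B\ge2\Lambda/\kappa^2$. This implies $B\ge24\Lambda$, $(1-\beta_1)B\ge2$ and $B\kappa>1$. With $\epsilon'=3\epsilon/\phi$, take

$$
x_1=\epsilon'(B,1,0),\qquad x_2=-\epsilon'(1,\kappa,0),\qquad x_3=\epsilon'(0,\kappa,1).
$$

These are linearly independent because $B\kappa\ne1$. The gradient satisfies

$$
g/\epsilon=\big(B\chi_1-\chi_2,\ \ \chi_1-\kappa\chi_2+\kappa\chi_3,\ \ \chi_3\big),
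\tag{9}
$$

where $\chi_j=\mathbf 1\{z_j<c\}$. We will use only that $\chi_j=0$ when $z_j\ge c$ and $\chi_j\in[\frac12,1]$ otherwise.

We show by induction that token 2 is never clipped. Assume that it is unclipped in steps $1,\dots,t$, which is true for $t=1$. Call a step *active* if $\chi_1>0$, and let $X_r$ count the active steps up to $r$. Step 1 is active.

**Active steps have positive density.** Consider a step $r\le t$ such that none of the last $n$ steps, including $r$, is active. Older steps have total weight at most $\beta_2^n$ in both moments. So in coordinate 1,

$$
\hat m/\epsilon\le\beta_2^nB-\tfrac12\le-\tfrac14,\qquad\hat v/\epsilon^2\le1+\beta_2^nB^2\le\tfrac54,
$$

and $u_1^r\le-\frac1{12}$. For any $r\le t$, at most $nX_r$ of the first $r$ steps are not of this kind. Hence

$$
\theta_1^r/\xi\le-r/12+2\Lambda nX_r .
$$

If $z_1(\theta^r)\ge c$, then $B\theta_1^r\ge-\theta_2^r\ge-\Lambda\xi r$. Using $B\ge24\Lambda$, we get at such times

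$$
\theta_1^r\ge-\Lambda\xi r/B,\qquad X_r\ge\rho r .
\tag{10}
$$

Let $r$ be the last such time up to $t$. Steps $r+2,\dots,t$ are all active, so $X_t\ge\rho(t-1)$. If there is no such time, then $X_t=t$. Since $X_t\ge1$, in either case $X_t\ge\rho t/2$.

**Coordinate 1 falls slowly.** At an active step, its first moment satisfies $\hat m/\epsilon\ge(1-\beta_1)B/2-1\ge0$. After the last time $r$ above, only step $r+1$ can therefore decrease $\theta_1$. By (10),

$$
\theta_1^t\ge-\Lambda\xi(t/B+1).
\tag{11}
$$

If there is no such time, then $\theta_1^t\ge0$ and (11) still holds.

**Coordinate 2 rises linearly.** By (9), $|g_2|\le2\epsilon$, so Adam's denominator lies in $[\epsilon,3\epsilon]$. Thus $u_2\ge-\kappa$ at every step, and $u_2\ge(1-\beta_1)/6-\kappa$ at active steps. Therefore

$$
\theta_2^t\ge\xi\Big(\frac{(1-\beta_1)\rho}{12}-\kappa\Big)t=\kappa\xi t .
\tag{12}
$$

**Closing the induction.** Equations (11) and (12), with $B\ge2\Lambda/\kappa^2$, give

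$$
z_2(\theta^t)=-\epsilon'(\theta_1^t+\kappa\theta_2^t)\le\epsilon'\xi\big(\Lambda-\kappa^2t/2\big).
$$

The assumption on $\xi$ says that $\epsilon'\xi\Lambda<c$. So token 2 is unclipped in step $t+1$, which completes the induction and shows that $z_2\to-\infty$.

Coordinate 3 has nonnegative gradients, so $\theta_3^t\ge0$. By (12), $z_3(\theta^t)\ge\epsilon'\kappa^2\xi t$. We may take $\kappa_0=\epsilon'\kappa^2$.

**The softmax case.** Give each of three prompts a correct and an incorrect one-token answer, with logits $z_j$ and $-z_j$, and let its group contain both. The ratios are $1\pm\tanh z_j$. With the reward scaled to match $\phi$, the surrogate is

$$
\frac\phi3\sum_j\min(\tanh z_j,\tanh c).
$$

So (9) holds with $\chi_j=(1-\tanh^2z_j)\mathbf 1\{z_j<c\}$. If every ratio stayed in $[1-2^{-1/2},1+2^{-1/2}]$, every nonzero $\chi_j$ would lie in $[\frac12,1]$. The argument above would then give $z_3\to\infty$, a contradiction. ∎
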